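# The rank of Lagrange multipliers for super efficiency in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipliers of the Lagrange-Wolfe dual of a set-valued optimization problem are positive operators. We ask for the least rank of a multiplier that produces a given dual value, when the ordering cone has a bounded base and the constraint cone has interior points. For nearly subconvexlike problems this rank is 0, 1, 2 or infinite. A Banach objective space is reflexive exactly when infinite rank is needed for no such cone and problem. For problems with a Banach objective space that consist of $N$ nearly subconvexlike pieces, we determine the ordering cones for which every super minimizer that has a multiplier has one of rank at most $N$. These are all cones if $N=1$, and the cones with a weakly compact base if $N=2$. If $N\ge3$, they are the cones of dimension at most $N$ and the continuous injective linear images of Lorentz cones of Hilbert spaces. The corresponding bound $N+1$ for arbitrary dual values is also characterized, assuming for $N\ge2$ that the ordering cone has interior points.

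*Keywords:* Super efficiency, Lagrange-Wolfe duality, multiplier rank, nearly subconvexlike set-valued mappings, reflexivity, Lorentz cone.

*2020 MSC:* 90C29, 90C46, 46B40, 46C15.

## 1. Introduction

Super efficiency was introduced by Borwein and Zhuang [2] and extended to locally convex spaces by Zheng [20]. Its Lagrange multiplier rules [16, 17], like the earlier rule of Corley [5], are stated with a positive operator $T$ as the multiplier. The operator constructed in the proofs has rank at most one.

Yu [19] placed two kinds of duals side by side. The Lagrange-Wolfe dual admits every positive operator, while the mixed Lagrange-Wolfe dual admits only those with values on a fixed line. Every value of the second is a value of the first [19, Lemma 3.13]. A passage back is given under near subconvexlikeness, but only when the multiplier annihilates the constraint value [19, Lemma 3.12]. This suggests a question: *what rank is needed to produce every value of the Lagrange-Wolfe dual?*

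Boţ and Wanka [3] proved inclusions between the value sets of finite-dimensional duals. Hernández et al. [9] derived strong duality with operators from strong duality with functionals. For multiobjective integer programs, matrix multipliers can improve on the convex hull relaxation [6], and sparse multipliers have been found at supported solutions [4]. Other nonconvex problems have been treated with convex processes in place of operators [7]. We know of no earlier determination of the rank that is needed.

We show that, under near subconvexlikeness, rank two suffices whenever any finite rank does. We then allow $N$ nearly subconvexlike pieces, as in disjunctive programming. For a cone with a bounded base in a Banach space, the table states exactly when each bound holds for all problems. The Jordan property and ellipsoidal cones are defined in Definition 2.1. In the starred entries, necessity is proved for cones with interior points.

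| Pieces | Rank $\le N$ for dual values that are also primal values | Rank $\le N+1$ for all dual values |
|---|---|---|
| $N=1$ | always (classical) | Jordan property |
| $N=2$ | weakly compact base | dimension $\le3$ or ellipsoidal (\*) |
| $N\ge3$ | dimension $\le N$ or ellipsoidal | dimension $\le N+1$ or ellipsoidal (\*) |

Section 2 reduces the question to interpolation by positive operators. Section 3 proves the rank bounds and their converses. None of the duality theorems of [19] is used.

## 2. Notations and preliminaries

Let $X,Y,Z$ be real Hausdorff locally convex spaces. Let $\mathcal C\subset Y$ and $\mathcal K\subset Z$ be pointed closed convex cones. We always assume that $\mathcal C\ne\{0\}$ has a bounded base $\Theta$ and that $\operatorname{int}\mathcal K\ne\emptyset$. Thus $\Theta$ is bounded and convex, $0\notin\operatorname{cl}\Theta$ and $\mathcal C=\operatorname{cone}\Theta$. Write $\dim\mathcal C=\dim(\mathcal C-\mathcal C)$, let $\mathcal K^+$ be the dual cone of $\mathcal K$, and put
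$$\Theta^{st}=\{\lambda\in Y^*:\inf\lambda(\Theta)>0\},\qquad \Theta_\lambda=\{c\in\mathcal C:\lambda(c)=1\}.$$
For $\lambda\in\Theta^{st}$, the sets $\{c\in\mathcal C:\lambda(c)\le r\}$ are closed, convex and bounded. They are weakly compact if $\mathcal C$ has a weakly compact base. For $f\in Y^*$ we have $\lambda+\varepsilon f\in\Theta^{st}$ when $|\varepsilon|$ is small.

Let $L_+(\mathcal K,\mathcal C)$ be the set of linear maps $T:Z\to Y$ with $T(\mathcal K)\subset\mathcal C$. Such a map is continuous: for $e\in\operatorname{int}\mathcal K$, it sends the neighborhood $[-e,e]$ into the bounded order interval $[-Te,Te]$. We write $\lambda T$ for $\lambda\circ T$.

**Definition 2.1.**

(i) $\mathcal C$ has the *Jordan property* if, for every $w\in\mathcal C-\mathcal C$, each $\lambda\in\Theta^{st}$ attains its infimum on $\mathcal C\cap(w+\mathcal C)$.

(ii) $\mathcal C$ is *ellipsoidal* if $\mathcal C=A(\mathcal L)$, where $H$ is a Hilbert space, $\mathcal L=\{(t,h)\in\mathbb R\times H:\|h\|\le t\}$, and $A:\mathbb R\times H\to Y$ is linear, continuous and injective.

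The Jordan property says that the infimum defining each base norm [1] is attained. It holds for lattice cones, with minimizer $w^+$, and for cones with a weakly compact base.

We use three classical results. A nonzero vector of a normed space is *smooth* if it has exactly one norming functional of norm one.

**Lemma 2.2.**

(i) (James [10]) *A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

(ii) (Blaschke-Kakutani [11], [8, Section 12.3]) *Let $k\ge2$. A normed space of dimension greater than $k$ is an inner product space if each of its $k$-dimensional subspaces is the range of a projection of norm one.*

(iii) ([14]) *The smooth points of a reflexive Banach space contain a dense $G_\delta$ set.*

For $D\subset Y$, a point $y\in D$ belongs to $\operatorname{SuMin}(D,\mathcal C)$ if, for every neighborhood $V$ of $0$, there is a neighborhood $U$ of $0$ with
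$$\operatorname{cl}\operatorname{cone}(D-y)\cap(U-\mathcal C)\subset V.$$
Given $F:X\to2^Y$ and $G:X\to2^Z$, consider
$$\text{(SOP)}\qquad \mathcal C\text{-minimize }F(x)\quad\text{subject to}\quad G(x)\cap(-\mathcal K)\ne\emptyset .$$
Let $\Omega$ be its feasible set, and let $W=\bigcup_{x\in X}F(x)\times G(x)$. Slater's condition means that $W$ meets $Y\times(-\operatorname{int}\mathcal K)$. The set of values of the Lagrange-Wolfe dual [19, Section 3.1] is
$$S_1=\bigcup_{T\in L_+(\mathcal K,\mathcal C)}\Psi(T),\qquad \Psi(T)=\operatorname{SuMin}\big(\{u+Tv:(u,v)\in W\},\mathcal C\big).$$

**Definition 2.3.** The *multiplier rank* of $y\in S_1$ is
$$\rho(y)=\min\{\operatorname{rank}T:T\in L_+(\mathcal K,\mathcal C),\ y\in\Psi(T)\}\in\{0,1,2,\dots,\infty\}.$$

**Definition 2.4.** (SOP) is *$N$-subconvexlike at $y$* if $X=X_1\cup\dots\cup X_N$, where, for $W_j=\bigcup_{x\in X_j}F(x)\times G(x)$, each set
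$$\Gamma_j=\operatorname{cl}\operatorname{cone}\big(W_j-(y,0)+\mathcal C\times\mathcal K\big)$$
is convex. The pieces $X_j$ need not be distinct.

For $N=1$ this is the near subconvexlikeness [18] of $(F-y,G)$ assumed in [19]. If the sets $W_j$ are convex, the condition holds at every $y$.

The next lemma applies the usual scalarization of super efficiency [2, 16] piece by piece.

**Lemma 2.5.** *Let (SOP) be $N$-subconvexlike at $y$, and let $T\in L_+(\mathcal K,\mathcal C)$. Then $y\in\Psi(T)$ if and only if $y=u+Tv$ for some $(u,v)\in W$ and there are $\lambda_1,\dots,\lambda_N\in\Theta^{st}$ with*
$$\lambda_j(u'+Tv'-y)\ge0\qquad\text{for all }(u',v')\in W_j,\quad j=1,\dots,N.\tag{2.1}$$
*The "if" part does not require convexity of the sets $\Gamma_j$.*

*Proof.* Put $D=\{u'+Tv':(u',v')\in W\}$. Assume (2.1), and let $V$ be a neighborhood of $0$. Choose a balanced neighborhood $V'$ with $V'+V'\subset V$, and $\varepsilon>0$ with $\{c\in\mathcal C:\lambda_j(c)\le\varepsilon\}\subset V'$ for all $j$. Let $U=V'\cap\bigcap_j\{\lambda_j<\varepsilon\}$. Suppose that $b-c\in\operatorname{cl}\operatorname{cone}(D-y)$ with $b\in U$ and $c\in\mathcal C$. Then $\lambda_j(b-c)\ge0$ for some $j$. Hence $c\in V'$ and $b-c\in V$.

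Conversely, let $y\in\Psi(T)$. Take $\varphi\in Y^*$ with $\varphi\ge1$ on $\Theta$, and put $V=\{|\varphi|<1/2\}$. Choose an open convex $U\subset V$ as in the definition of $\operatorname{SuMin}$. Since $\varphi<-1/2$ on $U-\Theta-\mathcal C$, this set misses $\operatorname{cone}(D-y)$. Therefore the open convex set $U-\Theta$ misses $\operatorname{cl}\operatorname{cone}(D-y+\mathcal C)$. The latter contains the image of $\Gamma_j$ under $(u',v')\mapsto u'+Tv'$, which is a convex cone. Separation gives $\lambda_j\ne0$ that is nonnegative on this image and nonpositive on $U-\Theta$. Thus (2.1) holds and $\inf\lambda_j(\Theta)\ge\sup\lambda_j(U)>0$. □

**Lemma 2.6.** *Let $y\in\Psi(T)$, with $u,v,\lambda_j$ as in Lemma 2.5. Let $T'\in L_+(\mathcal K,\mathcal C)$ satisfy $\lambda_jT'=\lambda_jT$ for all $j$. If $T'v=Tv$, or if $y\in F(\Omega)$, then $y\in\Psi(T')$.*

*Proof.* Condition (2.1) holds for $T'$. In the first case $y=u+T'v$. In the second, $(y,z)\in W_j$ for some $j$ and some $z\in-\mathcal K$. Then $\lambda_j(T'z)\ge0$ and $T'z\in-\mathcal C$, so $T'z=0$ and $y=y+T'z$. Apply Lemma 2.5. □

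In this setting, (2.1) gives $\lambda_j(u'-y)\ge0$ whenever $(u',v')\in W_j$ and $v'\in-\mathcal K$. Hence $S_1\cap F(\Omega)$ consists of the values of those super minimizers of (SOP) that have a multiplier.

We study two properties of $(Y,\mathcal C)$. In both, $X,Z,\mathcal K,F,G$ are arbitrary.

- $(\mathrm P_N)$: $\rho(y)\le N$ whenever $y\in S_1\cap F(\Omega)$ and (SOP) is $N$-subconvexlike at $y$.
- $(\mathrm D_N)$: $\rho(y)\le N+1$ whenever $y\in S_1$ and (SOP) is $N$-subconvexlike at $y$.

Property $(\mathrm P_1)$ always holds. Indeed, Lemma 2.6 applies to the classical operator $T'z=\lambda_1(Tz)c$ with $c\in\Theta_{\lambda_1}$.

For the converse results, let $Y$ be a Banach space. A *test space* is a linear subspace $Z\subset Y$, with a norm of its own, such that the inclusion is continuous and $\mathcal K=\mathcal C\cap Z$ has interior points in $Z$. If $\operatorname{int}\mathcal C\neq\emptyset$, then $Y$ itself is a test space.

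**Lemma 2.7.** *Let $Y$ be a Banach space.*

(i) *Every sequence in $\mathcal C$ lies in a test space.*

(ii) *Let $Z$ be a test space, $w\in Z$ and $\lambda_1,\dots,\lambda_N\in\Theta^{st}$. There is a problem (SOP) that satisfies Slater's condition, has closed convex $W_1,\dots,W_N$, and is such that, for $T\in L_+(\mathcal K,\mathcal C)$,*
$$0\in\Psi(T)\iff Tw=w\ \text{ and }\ \lambda_jT=\lambda_j|_Z\quad(j=1,\dots,N).\tag{2.2}$$
*In particular $0\in S_1$. If $w=0$, then also $0\in F(\Omega)$.*

*Proof.* (i) Given $(c_n)$, choose $c_0\in\mathcal C\setminus\{0\}$ and put $e=c_0+\sum_{n\ge1}2^{-n}c_n/(1+\|c_n\|)$. Let $Z$ be the span of the bounded order interval $[-e,e]$, normed by its gauge. Then $e\in\operatorname{int}\mathcal K$ and $c_n\in Z$.

(ii) Let $X=Y\times Z$. Once $W=\bigcup_jW_j$ is chosen, set $F(u,v)=\{u\}$ and $G(u,v)=\{v\}$ on $W$, with empty values elsewhere. Put $h_j(u,v)=\lambda_j(u+v)$. Fix $x_0=(e+c,-e)$ with $e\in\operatorname{int}\mathcal K$ and $c\in\mathcal C\setminus\{0\}$, so that $h_j(x_0)>0$.

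If $w=0$, take $W_j=\{h_j\ge0\}$. A functional $\lambda_j'(u+Tv)$ with $\lambda_j'\ne0$ is nonnegative on $W_j$ exactly when it is a positive multiple of $h_j$. Lemma 2.5 gives (2.2).

If $w\ne0$, put $d=(-w,w)$. Since $h_j(d)=0$, the vectors $d,x_0$ are independent. Choose $s\in X^*$ with $s(d)=1$ and $s(x_0)=2$. Define closed convex cones
$$R_j=\{x:\ s(x)\ge0,\ h_j(x)\ge0,\ \|x-s(x)d\|^2\le\kappa\,s(x)h_j(x)\},$$
and let $W_j=d+R_j$. Take $\kappa>0$ so large that $x_0\in W_j$ for all $j$. The implication "$\Leftarrow$" in (2.2) follows from Lemma 2.5, because $d\in W$.

We claim that a linear functional $\ell$ which is nonnegative on $W_j$ and vanishes somewhere on $W_j$ is a nonnegative multiple of $h_j$. Indeed, $\ell\ge0$ on $R_j$ and $\ell(d)\ge0$, so $\ell(d)=0$. If $h_j(x)>0$, then $x+td\in R_j$ for large $t$, and hence $\ell(x)\ge0$. This proves the claim.

Now let $0\in\Psi(T)$. Lemma 2.5 gives nonzero functionals $\ell_j(u,v)=\lambda_j'(u+Tv)$ that are nonnegative on $W_j$. It also gives a point $x=(u,v)$ of some $W_i$ with $u+Tv=0$. By the claim $h_i(x)=0$, so $x$ is a positive multiple of $d$. Thus $Tw=w$. Consequently every $\ell_j$ vanishes at $d\in W_j$, and the claim yields $\lambda_jT=\lambda_j|_Z$. □

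## 3. Multiplier rank

We begin with the convexity hypothesis of [19] and then increase the number of pieces.

### 3.1. Nearly subconvexlike problems

For $\mu\in\mathcal K^+$, put
$$p_\mu(z)=\inf\{\mu(k):k\in\mathcal K\cap(z+\mathcal K)\}.$$
Since $Z=\mathcal K-\mathcal K$, this is a finite sublinear function, and $p_\mu\ge\max\{0,\mu\}$.

**Lemma 3.1.** *Let $\lambda\in\Theta^{st}$, $\mu\in\mathcal K^+$, $v\in Z$ and $w\in Y$ satisfy $\lambda(w)=\mu(v)$. The following are equivalent.*

(a) *There is $T\in L_+(\mathcal K,\mathcal C)$ of finite rank with $\lambda T=\mu$ and $Tv=w$.*

(b) *There is $a\in\mathcal C\cap(w+\mathcal C)$ with $\lambda(a)\le p_\mu(v)$.*

(c) *There is an operator as in (a) of rank at most two.*

*Proof.* Put $\alpha=p_\mu(v)\ge0$ and $\beta=\alpha-\mu(v)\ge0$.

(a)⇒(b). Choose $k_n\in\mathcal K\cap(v+\mathcal K)$ with $\mu(k_n)\to\alpha$. Then $Tk_n\in\mathcal C\cap(w+\mathcal C)$ and $\lambda(Tk_n)\to\alpha$. This sequence is bounded and lies in a finite-dimensional space. Any cluster point serves as $a$.

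(b)⇒(c). By the Hahn-Banach theorem there is a linear $\mu_1\le p_\mu$ with $\mu_1(v)=\alpha$. For $k\in\mathcal K$ we have $p_\mu(-k)=0$ and $p_\mu(k)=\mu(k)$. Hence $\mu_1$ and $\mu_2=\mu-\mu_1$ are nonnegative on $\mathcal K$, and $\mu_2(v)=-\beta$.

After adding an element of $\mathcal C$ to $a$, we may assume $\lambda(a)=\alpha$. Then $a=\alpha c_1$ and $a-w=\beta c_2$ for some $c_1,c_2\in\Theta_\lambda$. The operator
$$Tz=\mu_1(z)c_1+\mu_2(z)c_2\tag{3.1}$$
has the required properties. Finally, (c)⇒(a) is trivial. □

**Theorem 3.2 (Rank Two).** *Let $y\in S_1$, and let (SOP) be $1$-subconvexlike at $y$. Then:*

(i) *$\rho(y)\in\{0,1,2,\infty\}$;*

(ii) *$\rho(y)\le2$ if $\mathcal C$ has the Jordan property;*

(iii) *$y$ is the limit of a sequence of points $y_n\in S_1$ with $\rho(y_n)\le2$.*

*Proof.* Take $T$ of least rank with $y\in\Psi(T)$, and take $u,v,\lambda$ from Lemma 2.5. Put $\mu=\lambda T$ and $w=Tv$. If $T$ has finite rank, Lemmas 3.1 and 2.6 give $\rho(y)\le2$. This proves (i).

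Let $\alpha,\beta,k_n$ be as in the preceding proof. The points $Tk_n$ show that the infimum of $\lambda$ on $\mathcal C\cap(w+\mathcal C)$ is at most $\alpha$. Under the Jordan property it is attained, and the same two lemmas give (ii).

For (iii), put $\varepsilon_n=\mu(k_n)-\alpha$ and write
$$Tk_n=(\alpha+\varepsilon_n)c_n,\qquad Tk_n-w=(\beta+\varepsilon_n)c_n',\qquad c_n,c_n'\in\Theta_\lambda .$$
Then $w_n:=\alpha c_n-\beta c_n'=w-\varepsilon_n(c_n-c_n')$ tends to $w$. Lemma 3.1, with $a=\alpha c_n$, gives positive operators $T_n$ of rank at most two with $\lambda T_n=\mu$ and $T_nv=w_n$. For $y_n=u+w_n$ we have $\lambda(y_n)=\lambda(y)$. Hence $y_n\in\Psi(T_n)$ by the "if" part of Lemma 2.5. □

For lattice orders, the operator can be eliminated from the dual altogether.

**Corollary 3.3.** *Suppose that $\mathcal C$ and $\mathcal K$ make $Y$ and $Z$ vector lattices, and that (SOP) is $1$-subconvexlike at $y$. Then $y\in S_1$ if and only if there are $\lambda\in\Theta^{st}$, $\mu\in\mathcal K^+$ and a minimizer $(u,v)$ of $\lambda(u)+\mu(v)$ over $W$ such that*
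$$\lambda(y-u)=\mu(v),\qquad \lambda\big((y-u)^+\big)\le\mu(v^+).$$

*Proof.* Necessity follows from Lemma 2.5 and $T(v^+)-(Tv)^+\in\mathcal C$. Sufficiency follows from Lemmas 3.1 and 2.5, since $p_\mu(v)=\mu(v^+)$. □

**Example 3.4.** Whenever $\dim\mathcal C\ge2$ and $\dim Z\ge2$, rank two is needed for some affine problem on an interval.

Choose $\lambda\in\Theta^{st}$ and distinct $c_1,c_2\in\Theta_\lambda$. Since $\mathcal K$ is closed and pointed, $\mathcal K^+$ separates points, so it contains independent functionals $\mu_1,\mu_2$. Define $T$ by (3.1), and choose $v$ with $\mu_1(v)=1=-\mu_2(v)$. Then $y=Tv=c_1-c_2$ lies outside the closed set $\mathcal C\cup(-\mathcal C)$. Choose $e\in\operatorname{int}\mathcal K$ so small that $y-tTe$ stays outside this set for $0\le t\le1$, and let
$$F(t)=\{tTe\},\qquad G(t)=\{(1-t)v-te\},\qquad 0\le t\le1.$$
The image of $F+T\circ G$ is the segment from $y$ to $0$, which lies in $\ker\lambda$. Thus $y\in\Psi(T)$. A positive operator of rank at most one has its range in $\mathcal C\cup(-\mathcal C)$, so it cannot produce $y$. Hence $\rho(y)=2$.

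**Theorem 3.5 (Jordan Property).** *Let $Y$ be a Banach space. Then $(\mathrm D_1)$ holds if and only if $\mathcal C$ has the Jordan property. If it fails, some problem with closed convex $W$, satisfying Slater's condition, has a dual value of infinite multiplier rank.*

*Proof.* Sufficiency is Theorem 3.2 (ii). Suppose that $\lambda\in\Theta^{st}$ does not attain its infimum on a nonempty set $\mathcal C\cap(w+\mathcal C)$, and let $(a_n)$ be a minimizing sequence. Take a test space containing all $a_n$ and $a_n-w$, and apply Lemma 2.7 (ii) to $\lambda$ and $w$.

If $0\in\Psi(T)$, then $Ta_n\in\mathcal C\cap(w+\mathcal C)$ and $\lambda(Ta_n)=\lambda(a_n)$. If $T$ had finite rank, a cluster point of the bounded sequence $(Ta_n)$ would attain the infimum. Thus $\rho(0)=\infty$. □

**Corollary 3.6.** *A Banach space $Y$ is reflexive if and only if $(\mathrm D_1)$ holds for every closed convex cone in $Y$ with a bounded base.*

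*Proof.* In a reflexive space such cones have weakly compact bases, and hence the Jordan property. Otherwise $Y\cong\mathbb R^2\times E$ with $E$ nonreflexive. By Lemma 2.2 (i), some $f\in E^*$ of norm one does not attain its norm. Put
$$\mathcal C=\{(t,r,x):\|x\|\le t,\ 0\le r\le t+f(x)\},\qquad \lambda(t,r,x)=t,\qquad w=(0,1,0).$$
The base $\Theta_\lambda$ is bounded. The set $\mathcal C\cap(w+\mathcal C)$ is described by $\|x\|\le t$ and $1\le r\le t+f(x)$. The infimum of $t$ on it is $1/2$ and is not attained. Apply Theorem 3.5. □

*Remark 3.7.* By [19, Lemma 3.12 (i)], values of the mixed Lagrange-Wolfe dual have multiplier rank at most one. Example 3.4 shows that these values need not exhaust $S_1$, even if the fixed direction is allowed to vary. Theorem 3.2 shows that, under the Jordan property, one further direction recovers every value of a convex problem.

The idea behind (3.1) comes from base-norm spaces: base-preserving maps contract the base norm, and this norm is realized by a two-outcome measurement. See [15] for the finite-dimensional theory.

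### 3.2. Super minimizers of problems with two pieces

**Theorem 3.8 (Weak Compactness).**

(i) *Let $y\in S_1\cap F(\Omega)$, and let (SOP) be $2$-subconvexlike at $y$. Then $\rho(y)\in\{0,1,2,\infty\}$. If $\mathcal C$ has a weakly compact base, then $\rho(y)\le2$.*

(ii) *Let $Y$ be a Banach space, and suppose that $\mathcal C$ has no weakly compact base. Then some problem with two closed convex pieces, satisfying Slater's condition, has a point $y\in S_1\cap F(\Omega)$ with $\rho(y)=\infty$.*

*Thus, in a Banach space, $(\mathrm P_2)$ holds if and only if $\mathcal C$ has a weakly compact base.*

*Proof.* (i) Let $y\in\Psi(T)$. We may assume $T\ne0$. Take $\lambda_1,\lambda_2$ from Lemma 2.5 and put $\mu_j=\lambda_jT$. If $T$ has finite rank, let $B=\Theta_{\lambda_1}\cap T(Z)$. If $\mathcal C$ has a weakly compact base, let $B=\Theta_{\lambda_1}$.

In either case $T(\mathcal K)\subset\operatorname{cone}B$, and $\lambda_2$ attains its minimum $\alpha$ and its maximum $\beta$ on $B$, say at $c_1$ and $c_2$. Hence $\alpha\mu_1\le\mu_2\le\beta\mu_1$ on $\mathcal K$. If $\alpha=\beta$, put $T'z=\mu_1(z)c_1$. Otherwise put
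$$T'z=\frac{\beta\mu_1(z)-\mu_2(z)}{\beta-\alpha}\,c_1+\frac{\mu_2(z)-\alpha\mu_1(z)}{\beta-\alpha}\,c_2 .$$
Then $T'$ is positive and $\lambda_jT'=\mu_j$ for $j=1,2$. Lemma 2.6 gives $\rho(y)\le2$.

(ii) Fix $\lambda\in\Theta^{st}$. By Lemma 2.2 (i), some $f\in Y^*$ does not attain its supremum on $\Theta_\lambda$. Take a test space containing a maximizing sequence $(\theta_n)$. Apply Lemma 2.7 (ii) with $w=0$, $\lambda_1=\lambda$ and $\lambda_2=\lambda+\varepsilon f$, where $\varepsilon>0$ is small.

If $0\in\Psi(T)$, then $T\theta_n\in\Theta_\lambda$ and $f(T\theta_n)=f(\theta_n)$. If $T$ had finite rank, the supremum would be attained at a cluster point of $(T\theta_n)$. Hence $\rho(0)=\infty$. □

For instance, the positive cone of $L^1[0,1]$ satisfies $(\mathrm D_1)$ but not $(\mathrm P_2)$.

### 3.3. Super minimizers of problems with three or more pieces

**Lemma 3.9.** *An ellipsoidal cone satisfies $(\mathrm P_N)$ and $(\mathrm D_N)$ for every $N$.*

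*Proof.* Identify $\mathcal C-\mathcal C$ with $\mathbb R\times H$ through $A$, and put $[(t,h),(t',h')]=tt'-\langle h,h'\rangle$. Then $[x,x]\ge0$ exactly when $x\in\mathcal C\cup(-\mathcal C)$.

Let $y\in\Psi(T)$, with $u,v,\lambda_j$ as in Lemma 2.5. The range of $T$ lies in $\mathcal C-\mathcal C$, and on this space $\lambda_j=[a_j,\cdot]$ for suitable vectors $a_j$. Let $E$ be the span of $a_1,\dots,a_N$ if $y\in F(\Omega)$, and the span of $a_1,\dots,a_N,Tv$ otherwise.

A nonzero $x$ with $[a_1,x]=0$ lies outside $\mathcal C\cup(-\mathcal C)$, so $[x,x]<0$. Therefore the form is nondegenerate on $E$, and there is a $[\cdot,\cdot]$-orthogonal projection $\Pi$ onto $E$. For $x\in\mathcal C$,
$$[\Pi x,\Pi x]=[x,x]-[x-\Pi x,x-\Pi x]\ge0,\qquad \lambda_1(\Pi x)=\lambda_1(x)\ge0 .$$
Thus $\Pi(\mathcal C)\subset\mathcal C$. Since $\lambda_j\Pi=\lambda_j$ for all $j$, Lemma 2.6 applies to $T'=\Pi T$. □

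For $\lambda\in\Theta^{st}$, define a seminorm on $Y^*$ by
$$\omega_\lambda(f)=\sup f(\Theta_\lambda)-\inf f(\Theta_\lambda).$$
The next lemma is a form of the known fact that a Riemannian Hilbert geometry is that of an ellipsoid (see Kay [12]). We prove the version needed here. The derivative formula in the proof corresponds to Okada's identity for the Funk metric [13].

**Lemma 3.10.** *Let $Y$ be a Banach space, and let $\mathcal C$ have a weakly compact base. If $\omega_\lambda^2$ is a quadratic form for every $\lambda\in\Theta^{st}$, then $\mathcal C$ is ellipsoidal.*

*Proof.* Fix $\lambda$. Write $M(f)=\sup f(\Theta_\lambda)$, $m(f)=\inf f(\Theta_\lambda)$, $\omega=M-m$ and $\sigma=M+m$. We first show that $\sigma$ is linear.

Let $E\subset Y^*$ be a two-dimensional subspace on which $\omega$ is a norm, and put $q=\omega^2|_E$. The convex functions $M$ and $-m$ have a differentiable sum on $E\setminus\{0\}$, so both are differentiable there. For $f,g\in E$ with $f\ne0$, and small $t$, put
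$$s(t)=\sup f(\Theta_{\lambda+tg})=\sup_{\theta\in\Theta_\lambda}\frac{f(\theta)}{1+tg(\theta)} .$$
Then $s$ is continuous and $s(t)=M(f-ts(t)g)$. Hence $s'(0)=-M(f)\,\partial_gM(f)$, where $\partial_g$ denotes the directional derivative. The same computation applies to the infimum. Since $M^2-m^2=\omega\sigma$, we obtain
$$Q_g(f):=-\frac{d}{dt}\Big|_{t=0}\omega_{\lambda+tg}(f)^2=\big(\omega\,\partial_g(\omega\sigma)\big)(f)=\big(\tfrac12\sigma\,\partial_gq+q\,\partial_g\sigma\big)(f).$$

As a pointwise limit of quadratic forms, $Q_g$ is a quadratic form on $E$. By the last expression it depends linearly on $g$. Euler's identity gives $Q_f(f)=2q(f)\sigma(f)$, so $r=q\sigma$ is a cubic form on $E$. Moreover,
$$r\,\partial_gq=2q\,(\partial_gr-Q_g).$$
The positive definite binary form $q$ is irreducible over $\mathbb R$. For $g\ne0$ it does not divide the nonzero linear form $\partial_gq$. Hence $q$ divides $r$, and $\sigma$ is linear on $E$.

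If $\omega(f)=0$, then $f$ is constant on $\Theta_\lambda$, and $\sigma(af+bg)=a\sigma(f)+b\sigma(g)$ for every $g$. Thus $\sigma$ is linear on every two-dimensional subspace, and hence on $Y^*$.

By weak compactness and separation, every linear functional on $Y^*$ dominated by $M=(\sigma+\omega)/2$ is evaluation at a point of $\Theta_\lambda$. In particular, $\sigma/2$ is evaluation at some $\theta_0$. Let $H$ be the Hilbert space obtained from $(Y^*,\omega/2)$ by passing to the quotient and completing, and let $\hat f$ be the class of $f$.

For $\|h\|\le1$, the functional $f\mapsto f(\theta_0)+\langle h,\hat f\rangle$ is dominated by $M$. So $f(Jh)=\langle h,\hat f\rangle$ defines a bounded injective operator $J:H\to Y$ with $\theta_0+J(B_H)\subset\Theta_\lambda$, where $B_H$ is the closed unit ball. Conversely, every $\theta\in\Theta_\lambda$ satisfies $|f(\theta-\theta_0)|\le\omega(f)/2$. The Riesz representation theorem therefore gives the reverse inclusion. Finally, $A(t,h)=t\theta_0+Jh$ is injective because $\lambda J=0$, and $A(\mathcal L)=\mathcal C$. □

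**Theorem 3.11 (Ellipsoidal Cones).** *Let $Y$ be a Banach space and $N\ge3$. Then $(\mathrm P_N)$ holds if and only if $\dim\mathcal C\le N$ or $\mathcal C$ is ellipsoidal.*

*Proof.* Every positive operator has rank at most $\dim\mathcal C$. Together with Lemma 3.9, this proves sufficiency.

Assume $(\mathrm P_N)$ and $\dim\mathcal C>N$. By Theorem 3.8 (ii), $\mathcal C$ has a weakly compact base. Fix $\lambda\in\Theta^{st}$. Let $V\subset Y^*$ be an $N$-dimensional subspace on which $\omega_\lambda$ is a norm, and let $E$ be a hyperplane of $V$ with basis $f_1,\dots,f_{N-1}$.

Choose a sequence $(\theta_n)$ in $\Theta_\lambda$ whose image in $V^*$ is dense in the image of $\Theta_\lambda$. Take a test space $Z$ containing it. Apply Lemma 2.7 (ii) with $w=0$ to the functionals $\lambda$ and $\lambda+\varepsilon f_j$. Property $(\mathrm P_N)$ yields a positive operator $T$ of rank at most $N$ with
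$$\lambda T=\lambda|_Z,\qquad fT=f|_Z\quad(f\in E).$$

The restrictions of $\lambda,f_1,\dots,f_{N-1}$ to $Z$ are independent, since no nonzero element of $V$ is constant on $(\theta_n)$. They therefore span the range of $T^*$. For $g\in V$ we can thus write, uniquely,
$$gT=\big(\gamma(g)\lambda+Qg\big)|_Z,\qquad \gamma(g)\in\mathbb R,\quad Qg\in E.$$
The map $Q$ is a linear projection of $V$ onto $E$. Since $T\theta_n\in\Theta_\lambda$,
$$\omega_\lambda(Qg)=\sup_{n,k}(Qg)(\theta_n-\theta_k)=\sup_{n,k}g(T\theta_n-T\theta_k)\le\omega_\lambda(g).$$
By Lemma 2.2 (ii), $(V,\omega_\lambda)$ is an inner product space.

The quotient $Y^*/\ker\omega_\lambda$ has dimension at least $N$, so any two of its elements have representatives in such a subspace $V$. Hence $\omega_\lambda$ satisfies the parallelogram law, and Lemma 3.10 completes the proof. □

### 3.4. Arbitrary dual values of problems with several pieces

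For $(\mathrm D_N)$ we need a variant of the Blaschke-Kakutani theorem in which a vector is prescribed along with the functionals.

**Lemma 3.12.** *Let $N\ge2$, and let $E$ be a reflexive Banach space with $\dim E>N$. Suppose that for all $f_1,\dots,f_{N-1}\in E^*$ and $w\in E$ there is an operator $P$ on $E$ with*
$$\|P\|\le1,\qquad\operatorname{rank}P\le N,\qquad Pw=w,\qquad f_jP=f_j\quad(j<N).$$
*Then $E^*$ is a Hilbert space.*

*Proof.* For smooth $g\in E^*$, let $x_g$ be the unique point of the unit ball of $E$ with $g(x_g)=\|g\|$. If $\|P\|\le1$ and $gP=g$, then $Px_g=x_g$.

By Lemma 2.2 (ii), it suffices to find $k$ with $2\le k<\dim E$ such that the span of every independent $k$-tuple in $E^*$ is the range of a norm-one projection. A dense set of tuples is enough. Indeed, when tuples converge to an independent tuple, the coefficient functionals of their projections are bounded, and a weak\* cluster point gives the required projection.

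*Case $N\ge3$.* Take $k=N-1$. By Lemma 2.2 (iii) and Baire's theorem, there is a dense set of independent tuples $(f_1,\dots,f_k)$ all of whose nonzero rational combinations $g$ are smooth. Fix such a tuple, and let $R$ be the span of the corresponding points $x_g$.

Every operator $P$ supplied by the hypothesis fixes $R$ pointwise. Hence $\dim R\le N$ and $R\ne E$. Choosing $w\notin R$ improves this to $\dim R\le k$. The restriction map $\operatorname{span}\{f_1,\dots,f_k\}\to R^*$ is isometric on rational combinations, hence isometric, and therefore bijective. Restriction $E^*\to R^*$, followed by the inverse of this map, is the required projection.

*Case $N=2$.* Let $g$ be smooth with $\|g\|=1$, and put $x=x_g$. We claim that $x$ is smooth. Otherwise some $g'\ne g$ of norm one satisfies $g'(x)=1$. After replacing $g'$ by $(g+g')/2$, we may assume that $g'$ is smooth and $x_{g'}=x$. The functionals $g,g'$ are independent.

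For a dense set of $w\notin\mathbb Rx$, all the vectors $w+sx$ with $s\in\mathbb Q$ are smooth. Let $\ell_s$ be their norming functionals. These span a space of dimension at least two. Otherwise $\|w+sx\|=|\ell_0(w)+s\ell_0(x)|$ for all real $s$, which is impossible because the left side is unbounded and never zero.

Let $P$ and $P'$ correspond to $(g,w)$ and $(g',w)$. Both fix $x$ and $w$, so $\ell_sP=\ell_sP'=\ell_s$. Their adjoints have rank at most two, and thus both have range $\operatorname{span}\{\ell_s\}$. This range contains $g$ and $g'$, so $\ell_0\in\operatorname{span}\{g,g'\}$. Consequently
$$\|w\|=\max\{\ell(w):\ell\in\operatorname{span}\{g,g'\},\ \|\ell\|\le1\}$$
on a dense set, and hence on all of $E$. This contradicts $\dim E>2$ and proves the claim.

Now let $f$ be independent of $g$, and take $P$ corresponding to $(f,x)$. Smoothness of $x$ gives $gP=g$. Thus $P^*$ is a norm-one projection onto $\operatorname{span}\{f,g\}$. Such pairs $(f,g)$ are dense, so $k=2$ works. □

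**Theorem 3.13 (Ellipsoidal Cones).** *Let $Y$ be a Banach space, $\operatorname{int}\mathcal C\ne\emptyset$ and $N\ge2$. Then $(\mathrm D_N)$ holds if and only if $\dim Y\le N+1$ or $\mathcal C$ is ellipsoidal.*

*Proof.* Sufficiency follows as in Theorem 3.11. Assume $(\mathrm D_N)$ and $\dim Y>N+1$. By Theorem 3.8 (ii), $\mathcal C$ has a weakly compact base. Since $\mathcal C$ has interior points, $Y$ is reflexive.

Fix $\lambda\in\Theta^{st}$, and give $E=\ker\lambda$ the equivalent norm whose unit ball is $\Theta_\lambda-\Theta_\lambda$. The dual norm of $f|_E$ is $\omega_\lambda(f)$. Given $f_1,\dots,f_{N-1}\in Y^*$ and $w\in E$, apply Lemma 2.7 (ii) with $Z=Y$ to $w$ and the functionals $\lambda$, $\lambda+\varepsilon f_j$. Property $(\mathrm D_N)$ gives a positive operator $T$ of rank at most $N+1$ with
$$Tw=w,\qquad \lambda T=\lambda,\qquad f_jT=f_j .$$
Since $T(\Theta_\lambda)\subset\Theta_\lambda$, the restriction $P=T|_E$ is a contraction of $E$. Its rank is at most $N$, because $T(Y)\not\subset E$. By Lemma 3.12, $\omega_\lambda^2$ is a quadratic form. Lemma 3.10 now applies. □

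**Example 3.14.** For the componentwise order, every finite rank occurs as soon as we go beyond the cases of Theorems 3.2 and 3.8. Let $Y=Z=\mathbb R^n$, $\mathcal C=\mathcal K=\mathbb R^n_+$, and $\lambda_j(y)=\sum_i i^{\,j-1}y_i$.

(i) Apply Lemma 2.7 (ii) to $\lambda_1,\lambda_2,\lambda_3$ and $w=0$. If $0\in\Psi(T)$, column $i$ of $T$ is a probability distribution on $\{1,\dots,n\}$ with mean $i$ and variance zero. Thus $T=I$. A super minimizer of a problem with three convex pieces can therefore have multiplier rank $n$.

(ii) Apply the same lemma to $\lambda_1,\lambda_2$ and $w=(1,\dots,1)$. If $0\in\Psi(T)$, then $T$ is doubly stochastic and column $i$ has mean $i$. The first column is therefore the first unit vector, and the rest of the first row vanishes. Induction gives $T=I$. A dual value of a problem with two convex pieces can therefore have multiplier rank $n$.

*Remark 3.15.* Suppose that $\mathcal C$ has a bounded base and interior points in an infinite-dimensional Banach space $Y$. The rank-one construction used in [16, 17, 19] gives $(\mathrm P_1)$ with no further condition. By Theorem 3.8, $(\mathrm P_2)$ holds exactly when $Y$ is reflexive. By Theorem 3.11 and the open mapping theorem, $(\mathrm P_3)$ holds exactly when $(Y,\mathcal C)$ is isomorphic to a Hilbert space with its Lorentz cone. In that case all of $(\mathrm P_N)$ and $(\mathrm D_N)$ hold. We do not know whether the interior assumption can be removed from Theorem 3.13, with $\dim\mathcal C$ in place of $\dim Y$.
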